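# The Price of Morality: Enforcing Markov Blanket Consistency with DAGs

Claude

*Autonomous unpublished manuscript*

## Abstract

A symmetric family of Markov blankets is consistent with a DAG exactly when its graph is moral. We determine how large the blankets must become when consistency is enforced. Suppose each blanket has at most $d$ members and a fraction $\delta$ of the memberships may be discarded. We prove that the worst-case blanket size after an optimal repair is
$$\Big(\tfrac13-\delta+\tfrac23\delta^{3/2}+o(1)\Big)d^2 \qquad (d\to\infty).$$
The lower bound is unconditional. It holds for almost all $d$-regular graphs, and already for the average blanket. A randomized polynomial time algorithm meets it on every input and for every blanket. In particular, keeping all memberships costs $d^2/3$, whereas orienting the given graph and moralizing it can cost $d^2/2$ under the best orientation.

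## 1 Introduction

The Markov blanket of a variable (Pearl, 1988) is the smallest set of variables that screens it off from all the others. In a faithful Bayesian network, it is the variable's neighbourhood in the moral graph (Lauritzen & Spiegelhalter, 1988). Local to global structure learners estimate the blankets one at a time and then combine them (Aliferis et al., 2010). Even after the estimates are made symmetric, there may be no directed acyclic graph (DAG) that has all of them as its blankets.

Earlier work has mainly asked how to detect this. Pearl & Wermuth (1993) gave conditions for a graph to be moral, and Verma & Pearl (1993) proved that the decision problem is NP-complete. Li, Korb & Allison (2019) identified consistent families with moral graphs and characterized them by elimination orderings. They showed NP-completeness at maximum degree 5, proposed polynomial time checks for smaller degrees, and left efficient *enforcement* of morality as future work. Moral graphs are also known as phylogeny graphs. The phylogeny number of Roberts & Sheng (1998) measures a different kind of repair, which adds new nodes.

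Enforcement is only useful if the blankets stay small, since the complete graph is always moral. For a graph of maximum degree $d$, moralizing any acyclic orientation gives maximum degree at most $d^2$. One might hope to do far better with an arbitrary DAG, whose parent sets can overlap and reuse the same added edges. We know of no earlier result that rules out blankets of size $O(d)$.

In this paper, we prove that quadratic growth is unavoidable and find its exact coefficient for every permitted fraction of deleted edges. Section 2 gives the definitions and standard tools. Section 3 shows that overlapping parent sets do not help on random regular graphs, and derives the lower bounds. Section 4 gives a matching algorithm and shows that no orientation of the input can replace it.

## 2 Preliminary

Graphs are finite and simple, and need not be connected. They have node set $V$, with $|V|=n$. We write $N_G(v)$ for the neighbours of $v$, $G[U]$ for an induced subgraph, $\Delta(G)$ for the maximum degree and $\bar d(G)$ for the average degree. A symmetric family of blankets is identified with the graph whose neighbourhoods are those blankets.

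**Definition 2.1.** In a DAG $D$, let $P(v)$ be the set of parents of $v$. The **family** of $v$ is $F(v)=P(v)\cup\{v\}$. The **moral graph** $M(D)$ joins two distinct nodes when some family contains both. A graph is **moral** if it equals $M(D)$ for some DAG $D$.

**Definition 2.2.** Let $\delta\in[0,1]$. A **$\delta$-repair** of $G$ is a moral graph $H$ on the same nodes with $|E(G)\setminus E(H)|\le\delta|E(G)|$.

**Example 2.1.** A 4-cycle is not moral, because the neighbours of a sink must form a clique. Adding a chord gives a $0$-repair. Deleting an edge gives a $\frac14$-repair.

Throughout, $\tau=1-\sqrt\delta$, so that $1-\delta=2\tau-\tau^2$, and
$$f(\delta)=\int_0^1\min(t,\tau)^2\,dt=\tau^2-\tfrac23\tau^3=\tfrac13-\delta+\tfrac23\delta^{3/2}.\tag{1}$$
Thus $f(0)=\frac13$, $f(\frac14)=\frac16$, and $f(\delta)>0$ whenever $\delta<1$.

**Definition 2.3.** Fix $d\ge3$. A property holds for **almost all** $d$-regular graphs if a uniformly random $d$-regular graph on $V$ has it with probability tending to 1 as $n\to\infty$ with $dn$ even.

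We need two standard facts about these graphs.

**Lemma 2.1.** *Fix $d\ge3$.*

(a) *A given set of $m$ pairs lies in the edge set of a random $d$-regular graph with probability $O((2ed/n)^m)$. The implied constant depends only on $d$.*

(b) *Almost all $d$-regular graphs $G$ satisfy, for every $U\subseteq V$,*
$$2|E(G[U])|\le \frac{d|U|^2}{n}+2\sqrt d\,|U|,\qquad \sum_{w\in V}\Big(|N_G(w)\cap U|-\frac{d|U|}{n}\Big)^2\le4d|U|.$$

*Proof.* (a) Give each node $d$ points and take a uniform perfect matching of the $dn$ points. The resulting multigraph is simple with probability bounded away from zero, and is uniform conditional on being simple (Bollobás, 1980).

We may assume $m\le dn/2$. There are at most $d^{2m}$ ways to realize the given pairs by disjoint pairs of points. Each occurs with probability
$$\prod_{i=0}^{m-1}\frac1{dn-2i-1}\le\prod_{i=0}^{m-1}\frac1{dn/2-i}\le\Big(\frac{2e}{dn}\Big)^m.$$

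(b) For every $\varepsilon>0$, almost all $d$-regular graphs have all adjacency eigenvalues except the largest bounded in absolute value by $2\sqrt{d-1}+\varepsilon$ (Friedman, 2008). Choose $\varepsilon$ so that this bound is $2\sqrt d$. Both inequalities follow by writing the indicator vector of $U$ as the constant vector $|U|/n$ plus an orthogonal vector of squared length at most $|U|$. ∎

## 3 Morality, novelty and random regular graphs

In this section, we prove the lower bounds. The sizes of the families do not give a useful lower bound on the number of edges in a moral graph, because one edge can lie in many families. We therefore measure only the part of each family that is new.

**Definition 3.1.** Let $D$ be a DAG and let $\alpha=(v_1,\dots,v_n)$ be any ordering of $V$. Let $J_i$ be the graph on $V$ formed by the cliques on $F(v_1),\dots,F(v_i)$. Thus $J_0$ has no edges and $J_n=M(D)$. The **novelty** $c_i$ is the largest size of a set $A\subseteq P(v_i)$ such that $A\cup\{v_i\}$ is independent in $J_{i-1}$.

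**Example 3.1.** Suppose $P(v_1)=\{v_3,v_4\}$ and $P(v_2)=\{v_3,v_4,v_5\}$. Then $c_1=2$. Also $c_2=2$, since $v_3v_4$ is already an edge of $J_1$.

The next two lemmas say that novelty has a quadratic cost in edges, but only a linear benefit in covering a random graph.

**Lemma 3.1.** *For every DAG $D$ and every ordering, $\bar d(M(D))\ge\frac1n\sum_i c_i(c_i+1)$.*

*Proof.* Passing from $J_{i-1}$ to $J_i$ turns an independent set of size $c_i+1$ into a clique. This adds at least $c_i(c_i+1)/2$ edges. ∎

**Lemma 3.2.** *Fix integers $d\ge3$ and $L\ge1$, and a real $\theta>0$. Let $\alpha$ be a given ordering and $G$ a random $d$-regular graph. With probability at least $1-e^{O(n)}n^{-\theta n}$, every DAG $D$ with $\Delta(M(D))\le L$ satisfies*
$$|E(G)\cap E(M(D))|<\sum_i c_i+\theta n.\tag{2}$$
*The implied constant depends only on $d$, $L$ and $\theta$.*

*Proof.* We first count the DAGs with $\Delta(M(D))\le L$ and $\sum_i c_i=C$. Each $c_i$ is at most $L$, so there are at most $(L+1)^n$ sequences of novelties. Fix one, and describe the parent sets in the order $\alpha$.

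At step $i$, the graph $J_{i-1}$ is known. There are at most $n^{c_i}$ choices for a largest set $A$ in Definition 3.1. By maximality, every other parent of $v_i$ is adjacent in $J_{i-1}$ to a node of $A\cup\{v_i\}$. At most $L(L+1)$ nodes have this property, so there are at most $2^{L(L+1)}$ ways to complete $P(v_i)$. Hence the number of DAGs is at most $e^{O(n)}n^C$.

If such a DAG violates (2), then $G$ contains $m=\lceil C+\theta n\rceil$ edges of its moral graph. There are at most $2^{Ln}$ choices for these edges. Since $m=O(n)$, Lemma 2.1(a) bounds the probability of each choice by $e^{O(n)}n^{-C-\theta n}$. A union bound over the DAGs, the edge sets and $C\in\{0,\dots,Ln\}$ completes the proof. ∎

To bound the average degree of a repair, we must also allow it to have a few nodes of very high degree.

**Lemma 3.3.** *Let $\Delta(G)\le d$, let $\bar d(M(D))\le d^2$ and let $\theta>0$. Then arcs can be deleted from $D$ to give a DAG $D'$ with $\Delta(M(D'))\le\lceil d^3/\theta\rceil$ and*
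$$|E(G)\cap E(M(D'))|\ge|E(G)\cap E(M(D))|-\theta n.$$

*Proof.* Put $L=\lceil d^3/\theta\rceil$. Let $X$ be the set of nodes of degree greater than $L$ in $M(D)$, so $|X|\le\theta n/d$. Delete all arcs leaving $X$. Every edge of $M(D)$ with no end in $X$ survives, and at most $\theta n$ edges of $G$ meet $X$.

Nodes outside $X$ still have degree at most $L$. A node $x\in X$ now lies only in its own family. If it has a parent, that parent is outside $X$ and is adjacent to the rest of the family. So the family has at most $L+1$ nodes, and $x$ also has degree at most $L$. ∎

These lemmas already give a bound that is informative at every degree.

**Theorem 3.1.** *Fix $d\ge3$ and $\varepsilon>0$. For almost all $d$-regular graphs $G$, the following holds for all $\delta\in[0,1]$. Every $\delta$-repair $H$ of $G$ has*
$$\bar d(H)\ge a(a+1)-\varepsilon,\qquad\text{where }a=(1-\delta)d/2.$$

*Proof.* Put $\theta=\varepsilon/(2d+2)$ and $L=\lceil d^3/\theta\rceil$. Fix an ordering, and assume that $G$ satisfies the conclusion of Lemma 3.2.

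Let $H=M(D)$. Since $a(a+1)\le d^2$, we may assume $\bar d(H)\le d^2$. Take $D'$ from Lemma 3.3, and let $\bar c$ be its mean novelty. By (2), $\bar c\ge a-2\theta$. As $M(D')\subseteq H$, Lemma 3.1 and convexity give
$$\bar d(H)\ge\bar c(\bar c+1)\ge a(a+1)+(2a+1)(\bar c-a)\ge a(a+1)-\varepsilon.\qquad∎$$

For instance, almost all 4-regular graphs have no moral supergraph of maximum degree 5. Also, for almost all $d$-regular graphs, a repair that does not increase the average blanket size keeps at most a fraction $2/\sqrt d$ of the edges.

The sharp bound also uses acyclicity. The nodes that come first in a topological order span few edges of $G$. Their families can therefore cover little, and the remaining families must cover more.

**Theorem 3.2.** *Fix $d\ge3$. For almost all $d$-regular graphs $G$, the following holds for all $\delta\in[0,1]$. Every $\delta$-repair $H$ of $G$ has*
$$\bar d(H)\ge f(\delta)d^2-2d^{3/2}-8d.$$

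*Proof.* Apply Lemma 3.2 with $L=d^3$ and $\theta=2$. There are at most $n^n$ orderings, so almost all $G$ satisfy (2) for every ordering at once. Assume this and the inequalities of Lemma 2.1(b).

Let $H=M(D)$, where we may assume $\bar d(H)\le d^2$. Take $D'$ from Lemma 3.3 with $\theta=1$. Order the nodes as $v_1,\dots,v_n$ with children before parents, as in the elimination orderings of Li et al. (2019). Let $c_i$ and $J_i$ refer to $D'$ and this ordering.

Fix $s\in\{0,\dots,n\}$. Keeping only the arcs into $v_1,\dots,v_s$ gives a DAG with moral graph $J_s$ and novelties $c_1,\dots,c_s,0,\dots,0$. By (2), $J_s$ contains at most $\sum_{i\le s}c_i+2n$ edges of $G$.

Any edge of $M(D')$ outside $J_s$ lies in a family $F(v_i)$ with $i>s$. By the choice of ordering, both its ends are in $U=\{v_{s+1},\dots,v_n\}$. Writing $t=|U|/n$ and using Lemma 2.1(b), we obtain
$$\frac{(1-\delta)dn}{2}-n\ \le\ \sum_{i\le s}c_i+2n+\frac{t^2dn}{2}+\sqrt d\,n.\tag{3}$$

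Define a step function $z$ by $z(t)=c_i/d$ for $\frac{n-i}{n}<t\le\frac{n-i+1}{n}$. Put $Z(t)=\int_t^1z$, so that $Z(1-s/n)=\frac1{dn}\sum_{i\le s}c_i$. The function $Z$ is nonincreasing. Rounding $t$ up to a multiple of $1/n$ changes $t^2/2$ by at most $1/n\le1/d$. Hence (3) gives, for all $t\in[0,1]$,
$$Z(t)\ge\frac{2\tau-\tau^2-t^2}{2}-\gamma,\qquad\text{where }\gamma=\frac{\sqrt d+4}{d}.$$

Let $g(t)=\min(t,\tau)$. Exchanging the order of integration gives
$$\int_0^1zg=\int_0^\tau Z(t)\,dt\ge\tau^2-\tfrac23\tau^3-\gamma=f(\delta)-\gamma.$$
Finally, $z^2\ge2zg-g^2$, and $\int_0^1g^2=f(\delta)$ by (1). Lemma 3.1 now gives
$$\bar d(H)\ge\frac1n\sum_ic_i^2=d^2\int_0^1z^2\ge d^2\big(f(\delta)-2\gamma\big).\qquad∎$$

## 4 Enforcement

For $\delta=0$ and the average degree, a standard random ordering argument matches Theorem 3.2.

**Lemma 4.1.** *Every graph with $\Delta(G)\le d$ has a $0$-repair of average degree at most $d(d+2)/3$.*

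*Proof.* Orient $G$ along a uniformly random ordering. Two given neighbours of a node are both its parents with probability $\frac13$. So moralization adds at most $\frac n3\binom d2$ edges in expectation. ∎

Together with Theorem 3.1, this places the worst-case average between $d(d+2)/4$ and $d(d+2)/3$ for every $d\ge3$.

Bounding every blanket takes more work, because an orientation overloads the nodes near its start. We move part of this load to later nodes by turning some edges of $G$ into marriages between parents of a third node.

In the construction, $\Delta(G)\le d$, $n\ge d$, and $d$ exceeds a sufficiently large absolute constant. All implied constants are absolute. Choose a prime $k$ with $d^{1/4}\le k\le2d^{1/4}$, and put
$$d'=(1+1/k)d,\qquad \eta=k^{-1/2},\qquad r=\lceil\sqrt k\,\rceil,\qquad h=\min(k,\lceil\tau k\rceil+1).$$
For $1\le j\le k$, define
$$x_j=\frac{\min(j,h)}{k},\qquad q_j=\frac{kx_j}{j},\qquad y_j=\frac1j\sum_{i\le j}x_i^2,\qquad \beta_j=\begin{cases}y_j/x_j^2&\text{if }j\le k-r,\\0&\text{if }j>k-r.\end{cases}$$
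The sequences $x_j$ and $y_j$ are nondecreasing, and $y_j\le x_j^2$. Both $q_j$ and $\beta_j$ lie in $[0,1]$. For $t\in[\frac{j-1}{k},\frac jk]$ we have $|x_j-\min(t,\tau)|\le2/k$, so
$$y_k=f(\delta)+O(1/k).\tag{4}$$

We first split the nodes into levels. This use of the local lemma is standard; see, for example, Alon & Spencer (2016).

**Lemma 4.2.** *In expected polynomial time, $V$ can be partitioned into levels $V_1,\dots,V_k$ such that each level has between $(1-1/k)n/k$ and $(1+1/k)n/k$ nodes, and each node has at most $d'/k$ neighbours in each level.*

*Proof.* Cut $V$ into blocks of between $d$ and $2d$ nodes, and give each node an independent uniform level. There are two kinds of bad event:

- a given node has more than $d'/k$ neighbours in a given level;
- a given block $Q$ and level $V_j$ have $\big||Q\cap V_j|-|Q|/k\big|>|Q|/k^2$.

By the Chernoff bound, each has probability at most $p=2\exp(-d/(3k^3))\le2\exp(-d^{1/4}/24)$. Each shares variables with at most $b=2d(d+1)k$ others. For large $d$, we have $ep(b+1)\le1$. Under this condition, the algorithm of Moser & Tardos (2010) finds an assignment avoiding all bad events, with an expected number of resamplings at most the number of events. Summing over the blocks gives the level sizes. ∎

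The *level of an edge* is the larger of the levels of its ends. Let $E_j$ be the set of edges of level $j$. We will keep a fraction $q_j$ of $E_j$.

**Lemma 4.3.** *The levels can be renumbered in polynomial time so that $\sum_j(1-q_j)|E_j|\le\delta|E(G)|$.*

*Proof.* Renumber them by a uniformly random map $j\mapsto aj+b\pmod k$ with $a\not\equiv0$. Two distinct levels receive a uniform pair of distinct numbers in $\{1,\dots,k\}$. For an edge between them, the expectation of $1-q_j$ at its new level $j$ is
$$\sum_{j>h}\frac{2(j-1)}{k(k-1)}\cdot\frac{j-h}{j}\ \le\ \frac2{k^2}\sum_{j>h}(j-h)=\frac{(k-h)(k-h+1)}{k^2}\ \le\ \delta.$$
The last step holds because either $h=k$ or $k-h+1\le(1-\tau)k$.

An edge inside a level receives one uniform number, rather than the larger of two. Since $1-q_j$ is nondecreasing, the same bound holds for it. So one of the $k(k-1)$ maps works, and we can try them all. ∎

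**Lemma 4.4.** *Given a bipartite graph $B$ and a rational $\rho\in[0,1]$, one can select in polynomial time at least $\rho|E(B)|$ edges so that each node of degree $m$ meets $\lfloor\rho m\rfloor$ or $\lceil\rho m\rceil$ selected edges.*

*Proof.* These degree bounds define a polytope in $[0,1]^{E(B)}$ that contains the constant vector $\rho$. The incidence matrix of a bipartite graph is totally unimodular, so the polytope is integral. Take a vertex that maximizes the sum of the coordinates. ∎

---

**Algorithm 1** Enforcing morality for graphs of maximum degree $d$

**Input:** a graph $G$ with $\Delta(G)\le d$, and $\delta\in[0,1]$.

1. Compute levels by Lemmas 4.2 and 4.3. Order the nodes by increasing level, breaking ties arbitrarily. Call the earlier end of each edge its *tail* and the later end its *head*.
2. Regard each $E_j$ as a bipartite graph between tail copies and head copies of the nodes. Apply Lemma 4.4 with $\rho=q_j$ to select the *kept* edges.
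3. Apply Lemma 4.4 to the kept edges of $E_j$ with $\rho=\beta_j$. Call the selected edges *indirect* and the other kept edges *direct*.
4. Start a digraph $D$ with one arc from tail to head for each direct edge.
5. For each $j\le k-r$ and each tail $u$ of an indirect edge in $E_j$, form a *bundle* of level $j$. It consists of $u$ and the heads of all indirect edges in $E_j$ with tail $u$.
6. The *recipients* for level $j$ are the nodes of $V_{j+1}$ if $j<k-r$, and the nodes of the last $r$ levels if $j=k-r$. Give each bundle in turn to a recipient whose bundles so far have the least total size. Make all nodes of the bundle parents of that recipient.

**Return** $D$ and $H=M(D)$.

---

Every arc goes forward in the order of step 1, so $D$ is a DAG. A direct edge is an arc of $D$, and the ends of an indirect edge have a common child. Hence $H$ contains all kept edges, and it is a $\delta$-repair by Lemmas 4.3 and 4.4.

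**Example 4.1.** When $\delta=0$, all edges are kept and $\beta_j$ is close to $\frac13$ at most levels. Consider a node at level $tk$. In the analysis below, the bundles in which it is a head contribute about $\frac13t^2d^2$ to its blanket. Its direct children contribute about $\frac13(1-t^2)d^2$. The sum does not depend on $t$.

**Lemma 4.5.** *Every $w\in V_j$ has $|F(w)|\le x_jd+O(\eta d)$.*

*Proof.* In the bipartite graph $E_j$, head copies have degree at most $jd'/k$ and tail copies have degree at most $d'/k$. After steps 2 and 3, we therefore have the following bounds.

- (i) A node of $V_j$ is the head of at most $\beta_jx_jd'+2$ indirect edges.
- (ii) A node of $V_j$ is the head of at most $(1-\beta_j)x_jd'+2$ direct edges.
- (iii) Any node is the tail of at most $(1-\beta_j)x_jd'/j+2$ direct edges of $E_j$.

Each bundle has at most $d'/k+1$ nodes. By (i), the bundles of level $j$ have total size at most $n+|V_j|(\beta_jx_jd'+2)$. The greedy rule gives each recipient at most the average load plus the size of one bundle.

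Now use the level sizes and $k=O(d/k)$. If $2\le j\le k-r$, a node of $V_j$ receives bundles of total size at most $\beta_{j-1}x_{j-1}d+O(d/k)$. In this range,
$$\beta_{j-1}x_{j-1}=\frac{y_{j-1}}{x_j}+\frac{y_{j-1}(x_j-x_{j-1})}{x_{j-1}x_j}\le\frac{y_j}{x_j}+\frac1k=\beta_jx_j+\frac1k.$$
A node of $V_1$ receives no bundles. A node in the last $r$ levels receives total size $O(d/r)=O(\eta d)$. In each case, adding (ii) proves the lemma. ∎

**Lemma 4.6.** $\Delta(H)\le y_kd^2+O(\eta d^2)$.

*Proof.* Let $u\in V_i$. Its degree is at most the total size of the families that contain it. These arise in three ways.

*Case 1: the family is $F(u)$, or it includes a bundle whose tail is $u$.* There are at most $k+1$ such families. They contribute $O(kd)=O(\eta d^2)$.

*Case 2: the family includes a bundle in which $u$ is a head.* By (i), there are at most $\beta_ix_id'+2$ such bundles. Their recipients have level at most $i+r$. Since $r/k=O(\eta)$, Lemma 4.5 bounds each of these families by $x_id+O(\eta d)$. As $\beta_ix_i^2\le y_i$, they contribute at most $y_id^2+O(\eta d^2)$.

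*Case 3: the family belongs to the head of a direct edge whose tail is $u$.* There are at most $d$ such families. By (iii) and Lemma 4.5, they contribute at most
$$d^2\sum_{j=i}^k\frac{(1-\beta_j)x_j^2}{j}+O(\eta d^2).$$
Every term of the sum is at most $1/k$. So the terms with $j=i$ or $j>k-r$ add up to $O(\eta)$. For the other terms, the identity $x_j^2=jy_j-(j-1)y_{j-1}$ gives
$$\frac{(1-\beta_j)x_j^2}{j}=\frac{x_j^2-y_j}{j}=\frac{j-1}{j}(y_j-y_{j-1})\le y_j-y_{j-1}.$$
These terms add up to at most $y_k-y_i$.

Adding the three cases cancels $y_i$ and proves the lemma. ∎

**Theorem 4.1.** *For every graph $G$ with $\Delta(G)\le d$ and every $\delta\in[0,1]$, there is a $\delta$-repair $H$ with*
$$\Delta(H)\le f(\delta)d^2+O(d^{15/8}).$$
*For rational $\delta$, such a repair and a DAG that generates it can be found in expected polynomial time.*

*Proof.* If $n<d$, use the complete graph. If $d$ is below the absolute constant required above, moralize any acyclic orientation. Its maximum degree is at most $d^2$, which the error term absorbs.

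Otherwise, run Algorithm 1. The bound follows from Lemma 4.6, equation (4) and $\eta\le d^{-1/8}$. The running time follows from Lemmas 4.2–4.4. ∎

**Corollary 4.1.** *Let $R(d,\delta)$ be the least $b$ such that every graph of maximum degree at most $d$ has a $\delta$-repair of maximum degree at most $b$. Then, uniformly in $\delta$,*
$$R(d,\delta)=\Big(\tfrac13-\delta+\tfrac23\delta^{3/2}\Big)d^2+O(d^{15/8}).$$
*The same formula holds when repairs are measured by their average degree.*

*Proof.* Combine Theorems 3.2 and 4.1, using $\bar d(H)\le\Delta(H)$. ∎

Algorithm 1 may place arcs between nodes that are not in each other's original blankets. The last theorem shows that simply orienting the input cannot achieve the same bound.

**Theorem 4.2.** *Fix $d\ge3$. For almost all $d$-regular graphs $G$, every acyclic orientation $D$ of $G$ has*
$$\Delta(M(D))\ge\tfrac12d^2-O(d^{5/3}).$$

*Proof.* By Lemma 2.1(a), the expected number of 4-cycles is bounded for fixed $d$. So we may assume that at most $\sqrt n$ nodes lie on 4-cycles, and that Lemma 2.1(b) holds.

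Order the nodes with parents before children. Let $S$ be the first $m=\lceil nd^{-1/3}\rceil$ nodes. Put $s(w)=|N_G(w)\cap S|$ and $p(w)=|P(w)|$. We have $\sum_wp(w)=dn/2$ and $p(w)\le d$. Lemma 2.1(b) and the Cauchy–Schwarz inequality give
$$\sum_{w\in V}s(w)p(w)\ge\frac{md^2}{2}-2d^{3/2}\sqrt{mn},\qquad \sum_{w\in S}s(w)p(w)\le\frac{d^2m^2}{n}+2d^{3/2}m.$$

Count the triples $(u,w,u')$ in which $u\in S$ and $u,u'$ are distinct parents of $w$. If $w\notin S$, all its neighbours in $S$ are parents. Since $\sum_ws(w)=dm$, the number of triples is at least
$$\sum_{w\notin S}s(w)\big(p(w)-1\big)\ge m\big(\tfrac12d^2-O(d^{5/3})\big).$$

At most $d^2\sqrt n=o(m)$ triples start at a node on a 4-cycle. So some $u\in S$ on no 4-cycle starts at least $\frac12d^2-O(d^{5/3})$ of them. Their ends $u'$ are distinct, and all are adjacent to $u$ in $M(D)$. ∎

## 5 Conclusion

We have determined, to leading order, the worst-case cost of enforcing Markov blanket consistency. Blankets of size $d$ grow to size $d^2/3$ when all memberships are kept, and to $f(\delta)d^2$ when a fraction $\delta$ may be lost. A polynomial time algorithm attains these bounds, and no amount of computation improves them. In particular, no general enforcement method can keep a constant fraction of the memberships with blankets of size $o(d^2)$.

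Our lower bounds concern typical regular families with $d$ fixed and $n$ large. They do not prevent a learned family that is close to the true one from having a much cheaper repair. It remains open to construct explicit graphs that need $d^2/3$, and to find the cost when $d$ grows as a power of $n$.
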